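# The minimal width of continuous graph neural networks on large random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—On large latent position random graphs, a graph neural network converges to a non-linear operator between function spaces, called a continuous GNN (cGNN). Cordonnier, Keriven, Tremblay and Vaiter showed that cGNNs are universal on an orthant of signals when the kernel has full rank and simple eigenvalues. Their networks become wider as the accuracy increases. We ask how many channels are really needed. For every connected kernel and a large class of activations, two channels without pooling approximate everything that cGNNs of any width can approximate. In the orthant setting, a single channel, with three real parameters per layer, is universal whenever the latent distribution has no atom. For monotone activations in our class, we determine exactly when the second channel is necessary. For full-rank analytic models, we drop both the orthant and the simplicity of the spectrum: with these activations or with ReLU, one channel matches all widths if and only if the degree function is not constant. The one-channel proofs use the eigenspaces of the kernel as memory in place of channels.

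**Index Terms**—graph neural networks, random graphs, neural operators, minimal width.

## I. INTRODUCTION

Random graph models give a convenient description of graph neural networks (GNNs) on large graphs. When the graph is drawn from a latent space model, a GNN with fixed weights converges to a *continuous GNN* (cGNN), which acts on functions of the latent position [1], [2]. The expressive power of these limits has been studied by Keriven *et al.* [3], Keriven and Vaiter [4], and Böker *et al.* [5], and more recently by Rauchwerger *et al.* [6] and Amran *et al.* [7].

Cordonnier *et al.* [8] view a cGNN as a neural operator. They point out a difficulty specific to graphs: the latent space is hidden, so no learnable function of the position is available. They overcome it by extracting eigenfunctions from the input signal, with one filter per eigenfunction. As in the other approximation theorems above, the number of channels is not bounded.

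In this paper, we ask for the smallest number of channels that preserves expressivity. One could expect it to be infinite, since a multilayer perceptron must be wider than its input dimension and our inputs are functions. We show that, for leaky ReLU, tanh, softplus, GELU and many other activations, it is at most two (Theorem 1). We then study when it is one, first in the setting of [8] (Theorem 2), and then for analytic models, where symmetries, multiple eigenvalues and ReLU are allowed (Theorem 3). To our knowledge, the minimal width of cGNNs has not been studied before.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent position random graph model

A model is a triplet $(\mathcal X,P,W)$, where $P$ is a probability measure on a compact set $\mathcal X\subset\mathbf R^d$ and $W:\mathcal X^2\to[0,1]$ is symmetric. Nodes have independent positions $X_i\sim P$ and are linked with probability $W(X_i,X_j)$. The limit of the normalised adjacency matrix is the compact self-adjoint operator
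$$\mathcal Sf=\int W(\cdot,x)f(x)\,dP(x)$$
on $\mathcal H=L^2(\mathcal X,P)$. The *degree function* is $\delta=\mathcal S1$.

Throughout, $W$ is non-zero and **connected**: it does not vanish a.e. on $E\times E^c$ when $0<P(E)<1$.

Let $\lambda_1>0,\lambda_2,\dots$ be the distinct non-zero eigenvalues of $\mathcal S$, by non-increasing modulus, and let $\pi_j$ be the eigenprojectors. We write $[N]=\{1,\dots,N\}$, $\pi_I=\sum_{j\in I}\pi_j$, $\Pi_N=\pi_{[N]}$ and $V_N=\Pi_N\mathcal H$. The space $V_N$ is finite dimensional and consists of bounded functions. By Jentzsch's theorem [9, Ch. V], $\lambda_1$ is simple, and its unit eigenfunction $\varphi_1$ has a constant non-zero sign a.e.

We call $\mathcal S$ *full-rank* if it is injective. Then $\Pi_N\to\mathrm{id}$ uniformly on compact sets.

### B. Continuous graph neural networks

A *network of width $w$* is a succession of layers
$$f^{(l+1)}=\rho\Big((\theta_0^{(l)})^\top f^{(l)}+(\theta_1^{(l)})^\top\mathcal Sf^{(l)}+b^{(l)}\Big)\tag{1}$$
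with at most $w$ channels each, followed, as in [4], by a pointwise affine read-out. The biases are constants, $\rho$ is Lipschitz and non-constant, and there is no pooling. For $w=1$, a layer is just $f\mapsto\rho(af+b\,\mathcal Sf+c)$.

An *unrestricted cGNN* is any map $\mathcal H\to\mathcal H$ built from $f$ and $1$ by finitely many applications of $\mathcal S$, of the pooling $g\mapsto\int g\,dP$, and of pointwise Lipschitz functions of several variables. This covers all widths and all Lipschitz activations. All these maps are Lipschitz.

When the eigenvalues are simple, we fix unit eigenfunctions $\varphi_j$ and set
$$\mathcal O^+=\{f\in\mathcal H:\ \langle f,\varphi_j\rangle>0\ \text{for all } j\}.$$
Theorem 1 of [8] states that, if $\mathcal S$ is full-rank with simple eigenvalues, every $\mathcal T\in\mathcal C(\mathcal H,\mathcal H)$ is a uniform limit of unrestricted cGNNs on every compact $\mathcal K\subset\mathcal O^+$.

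### C. Expressivity at fixed width

**Definition 1.** *A map is $w$-realisable on a compact set $\mathcal K$ if it is a uniform limit on $\mathcal K$ of networks of width $w$. Width $w$ suffices on $\mathcal K$ if every unrestricted cGNN is $w$-realisable on $\mathcal K$.*

When no set is named, we mean every compact set.

**Definition 2.** *An activation is admissible if it is either*

- *a leaky ReLU, $\rho(t)=\max(t,\alpha t)$ with $0<\alpha<1$; or*
- *Lipschitz, bounded below, bounded on $(-\infty,0]$, and $\mathcal C^3$ on an open interval where $\rho'$ and the Schwarzian derivative $\rho'''/\rho'-\frac32(\rho''/\rho')^2$ do not vanish.*

The Schwarzian derivative vanishes identically only for homographies. Hence tanh, sigmoid, softplus, ELU, GELU and SiLU are admissible. ReLU is not, and is treated separately.

We will often use the following consequence of dominated convergence. If uniformly Lipschitz real functions $\psi_n$ converge pointwise to $\psi$, then $\psi_n(f)\to\psi(f)$ uniformly on compact subsets of $\mathcal H$.

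## III. DEEP NARROW NETWORKS

### A. A brief review of minimal width

For uniform approximation of maps $\mathbf R^n\to\mathbf R^m$, Hanin and Sellke [10] showed that the minimal ReLU width lies between $n+1$ and $n+m$. Johnson [11] extended the lower bound to limits of injective activations, and Kidger and Lyons [12] obtained width $n+m+2$ for general activations.

In operator learning, Yu *et al.* [13] reach width five, with networks that receive samples of the signal and the evaluation point. The universal operators of Lanthaler *et al.* [14] also use the position. Neither construction is available to a cGNN.

On finite graphs, scalar features already attain the *separation* power of the Weisfeiler-Leman test [15], [16], but this does not give approximation at the same width. The closest result we know is due to Lin *et al.* [17]: on a finite periodic grid, non-residual convolutional networks are universal with two channels and not with one. Here, the single operator $\mathcal S$ replaces the shifts of the grid, and one channel will often be enough.

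### B. Elementary operations

Emulating the identity and the square by zooming in on the activation is classical [12]. Some care is needed here because $\mathcal S$ need not preserve constants.

**Lemma 1.** *On at most $w$ channels, the affine maps $f\mapsto\theta_0^\top f+\theta_1^\top\mathcal Sf+b$ are $w$-realisable, and so is the application of $\rho$ to any subset of the channels. If $A$ is $w$-realisable on $\mathcal K$ and $B$ is $w$-realisable on $A(\mathcal K)$, then $B\circ A$ is $w$-realisable on $\mathcal K$.*

*Proof.* Choose a point $a$ where $\rho$ is differentiable and $\rho(a)\rho'(a)\ne0$. The functions
$$u_\varepsilon(t)=\frac{\rho(a+\varepsilon t)-\rho(a)}{\varepsilon\rho'(a)}\tag{2}$$
are uniformly Lipschitz and tend to the identity. This gives the first statement.

Since networks are Lipschitz, it is enough to prove the second statement for two networks. The read-out bias of the first passes through $\mathcal S$. Their composition is therefore a network, except for one layer $\rho(Lf+\gamma\delta)$, where $L$ is affine as above and $\gamma$ is a constant vector. Put $v=\rho(a+\varepsilon Lf)$. Then
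$$\frac{v-\rho(a)}{\varepsilon\rho'(a)}+\frac{\operatorname{diag}(\gamma)}{\rho(a)}\,\mathcal Sv\ \xrightarrow[\varepsilon\to0]{}\ Lf+\gamma\delta,$$
so two ordinary layers approximate the exceptional one. ∎

A *chain* is a finite composition of $\rho$ and affine maps of $\mathbf R$. Set
$$m_s(t)=\frac{t}{1-st},\qquad h(t)=\frac{t^3}{1-t}.$$

**Lemma 2.** *Let $\rho$ be admissible.*

1. *The identity is a pointwise limit of uniformly Lipschitz bounded functions $\beta_n$, each of which is a pointwise limit of uniformly Lipschitz chains.*
2. *The map $m_s$ is a uniform limit of chains on every compact interval where $st<1$.*
3. *There are $\kappa\neq0$ and chains $\psi_\varepsilon$ such that $\psi_\varepsilon(t)=t+\kappa\varepsilon h(t)+o(\varepsilon)$ uniformly on $[-\frac12,\frac12]$, as $\varepsilon\downarrow0$.*

*Proof.* For a leaky ReLU, the iterates of $\rho$ tend to ReLU, so we can take for $\beta_n$ the truncation to $[-n,n]$. Moreover, $\rho^{-1}(t)=-\rho(-t)/\alpha$ is a chain. By induction on the number of kinks, every piecewise affine function whose slopes are integer powers of $\alpha$ is a chain. These functions approximate all increasing continuous functions on compact intervals, as observed in [18]. This gives 2 and 3.

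In the other case, choose $a$ in the interval of Definition 2 with $\rho''(a)\neq0$. For 1, take $\varepsilon=1/n$ in the bounded chain
$$t\mapsto\frac{\rho(a)-\rho\big(a+\rho(a)-\rho(a+\varepsilon t)\big)}{\varepsilon\rho'(a)^2}.$$
With this $a$ in (2), we have, locally uniformly,
$$u_\varepsilon(t)=t+c\varepsilon t^2+c'\varepsilon^2t^3+o(\varepsilon^2).$$
Here $c\ne0$, and $\kappa=c'-c^2\neq0$ is one sixth of the Schwarzian derivative at $a$.

The $n$-th iterate of $u_{s/(cn)}$ is an Euler scheme for $\dot t=t^2$, with local error $O(n^{-2})$. It converges to the flow $m_s$, which proves 2. Finally, $m_{-c\varepsilon}\circ u_\varepsilon(t)=t+\kappa\varepsilon^2t^3+o(\varepsilon^2)$, and $m_1^3/m_1'=h$. Hence
$$m_{-1}\circ m_{-c\varepsilon}\circ u_\varepsilon\circ m_1(t)=t+\kappa\varepsilon^2h(t)+o(\varepsilon^2).$$
Approximating the homographies by chains and renaming $\varepsilon^2$ proves 3. ∎

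### C. Two channels always suffice

We keep the input in one channel and compute in the other. Following an idea of Ben-Or and Cleve [19], we study the quantities that can be *added* to the working channel, whatever it contains. A map on $\mathcal K$ is called *bounded* if its values are bounded in $L^\infty$, and $f$ also denotes the identity map of $\mathcal K$.

**Proposition 1.** *Let $\rho$ be admissible and let $\mathcal K\subset\mathcal H$ be compact and bounded in $L^\infty$. Let $\mathcal R$ be a non-empty closed subset of $\mathcal C(\mathcal K,\mathcal H)$, stable under composition with chains and under*
$$y\mapsto ay+b\,\mathcal Sy+cf+e,\qquad a,b,c,e\in\mathbf R.\tag{3}$$
*Then $\mathcal R$ contains every unrestricted cGNN.*

*Proof.* Let $\mathcal A=\{g:\ \mathcal R+g\subset\mathcal R\}$. Since $0\in\mathcal R$, we have $\mathcal A\subset\mathcal R$. The set $\mathcal A$ is closed, is stable under sums, and contains $1$ and $f$. It is a vector space because $y+ag=a(y/a+g)$. It is stable under $\mathcal S$ because
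$$(1+t\mathcal S)\big((1-t\mathcal S)y+g/t\big)-g/t\ \xrightarrow[t\to0]{}\ y+\mathcal Sg.\tag{4}$$

If $g\in\mathcal A$ and $y\in\mathcal R$ are bounded, Lemma 2 shows that $\mathcal R$ contains, for small $s>0$,
$$m_s\big(y+g/\sqrt s\big)-g/\sqrt s=y+g^2+O(\sqrt s).$$
Bounded maps are dense in $\mathcal R$, since $\beta_n(y)\to y$. Thus $g^2\in\mathcal A$. The bounded elements of $\mathcal A$ therefore form an algebra. By Weierstrass' theorem, this algebra is stable under continuous functions of several variables.

It remains to treat pooling. The projector $\pi_1$ is a limit of polynomials in $\mathcal S$, so it preserves $\mathcal A$. Hence $\mathcal A$ contains $\varphi_1$, which is a multiple of $\pi_11$, and $q_\eta=\varphi_1/(\varphi_1^2+\eta)$ for $\eta>0$. For bounded $g\in\mathcal A$, it contains
$$q_\eta\,\pi_1(q_\eta g)=q_\eta\varphi_1\int q_\eta\varphi_1\,g\,dP.$$
This tends to $\int g\,dP$ as $\eta\to0$, because $\varphi_1\neq0$ a.e. ∎

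**Theorem 1.** *For every connected kernel and every admissible activation, width two suffices on every compact set. For ReLU, width three suffices.*

*Proof.* Unrestricted cGNNs are Lipschitz. We may thus replace $f$ by $\beta_n(f)$ and assume that $\mathcal K$ is bounded in $L^\infty$. Apply Proposition 1 to the set of $y$ such that $f\mapsto(f,y(f))$ is 2-realisable on $\mathcal K$. With ReLU, a third channel computes the leaky ReLU $\rho(y)-\rho(-y)/2$, and the same argument applies. ∎

## IV. ONE CHANNEL ON AN ORTHANT

### A. Eigenspaces as registers

A single channel cannot add up the terms of a polynomial filter. It can, however, compose real factors of degree one.

**Lemma 3.** *Every filter $\sum_{j\le N}d_j\pi_j$ is 1-realisable.*

*Proof.* By Lemma 1, $Q(\mathcal S)$ is 1-realisable when $Q$ has only real roots. Increasing $N$ if necessary, assume that the rest of the spectrum has modulus at most $\mu<|\lambda_N|$.

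Let $Q_0=\prod_{j\le N}(t-\lambda_j)$. Its roots are simple, so there is $r>0$ such that $Q_0+L$ has only real roots whenever $\deg L<N$ and $\|L\|\le r$. Let $L_n$, of degree less than $N$, satisfy $L_n(\lambda_j)=d_j\lambda_j^{-n}$. Then $\|L_n\|=O(|\lambda_N|^{-n})$. The polynomial
$$t^n\big(L_n+\|L_n\|\,Q_0/r\big)$$
is a product of real factors of degree at most one. It equals $d_j$ at $\lambda_j$ and is $O((\mu/|\lambda_N|)^n)$ on the rest of the spectrum. ∎

The next lemma produces additive coupling layers [20] between eigenspaces. We apply an almost trivial non-linearity after shrinking some components so much that they alone are affected.

**Lemma 4.** *Let $\rho$ be admissible, let $I,J\subset[N]$ be disjoint, and let $H:\mathbf R^J\to\mathbf R$ be continuous. Then*
$$x\mapsto x+\pi_I\,H\big((\pi_jx)_{j\in J}\big)\tag{5}$$
*is 1-realisable on compact subsets of $V_N$.*

*Proof.* Fix a bound on $\|\pi_Jx\|$, so that $(\pi_jx)_{j\in J}$ takes values in a fixed cube. The maps (5) preserve $\pi_Jx$, and composing them adds the functions $H$. Hence the functions $H$ for which the conclusion holds under this bound form a closed additive subset of the continuous functions on the cube.

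Take $H(y)=\Lambda h(\frac14+\sum_Ja_jy_j)$, with $\Lambda\ne0$ and with non-zero $a_j$ so small that $|\sum_Ja_jy_j|\le\frac18$ on the cube. Let $D$ be the filter equal to $a_j$ for $j\in J$, to $\kappa\varepsilon/\Lambda$ on $I$, and to $\sqrt\varepsilon$ on the rest of $[N]$. Let $D^{-1}$ be its inverse on $V_N$, extended by zero. Then
$$D^{-1}\big(\psi_\varepsilon(\tfrac14+Dx)-\tfrac14\big)=x+\kappa\varepsilon D^{-1}\big(h(\tfrac14+Dx)+o(1)\big).$$
Since $\kappa\varepsilon D^{-1}\to\Lambda\pi_I$, this converges to (5).

We conclude by the usual argument [21]. Differentiating in the $a_j$ at zero shows that the closed span of these functions contains the monomials $h^{(|\nu|)}(\frac14)\,y^\nu$. All derivatives of $h$ at $\frac14$ are positive, so this span is dense. ∎

### B. Writing with unknown amplitudes

For the rest of this section, $\mathcal S$ is full-rank with simple eigenvalues and $\rho$ is admissible. We call $c_j=\langle x,\varphi_j\rangle$ the $j$-th *register*, and write $\varphi_J=(\varphi_j)_{j\in J}$. Lemma 4 only sees the products $c_j\varphi_j$. The orthant assumption allows us to separate the two factors.

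**Lemma 5.** *Let $l\in J\subset[N]$ and $k\in[N]\setminus J$. Assume that $\varphi_l\,\mathbf E[\varphi_k\mid\varphi_J]$ is not a.e. zero. For every continuous $g$, the map $x\mapsto x+g(c_l)\varphi_k$ is 1-realisable on every compact subset of $V_N$ where $c_j>0$ for all $j\in J$.*

*Proof.* There is $s\in\{-1,0,1\}^J$ with $s_l\neq0$ such that $\mathbf E[\varphi_k\mid\varphi_J]$ is not a.e. zero on $E=\{\operatorname{sgn}\varphi_J=s\}$. Let $J'=\{j:s_j\ne0\}$. On $E$, the vector $(\log|\varphi_j|)_{j\in J'}$ determines $\varphi_J$. The image $\nu$ of the signed measure $1_E\varphi_kP$ under this vector is therefore non-zero.

For $\xi\in\mathbf R^{J'}$, let $H_\xi(y)=1_{\{\operatorname{sgn}y=s\}}\prod_{J'}|y_j|^{\mathrm i\xi_j}$. Since the $c_j$ are positive,
$$\int H_\xi\big((c_j\varphi_j)_{j\in J}\big)\,\varphi_k\,dP=\hat\nu(\xi)\,\exp\Big(\mathrm i\sum_{j\in J'}\xi_j\log c_j\Big),\tag{6}$$
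where $\hat\nu(\xi)=\int e^{\mathrm i\xi\cdot z}d\nu(z)$.

We can make $H_\xi$ continuous, with modulus at most one, by changing it only where $0<|y_j|<\eta$ for some $j$. As $\eta\to0$, the effect on (6) vanishes uniformly, because the $c_j$ are bounded below. By Lemma 4, we can thus add to $c_k$ the real part of any linear combination of the functions (6).

Now $\hat\nu\neq0$ on a non-empty open set. Differentiating the exponentials at a point $\xi_0$ of this set, we see that the closed span of the functions (6) contains $e^{\mathrm i\xi_0\cdot\log c}$ times any polynomial in $\log c$. It therefore contains every continuous function of $(c_j)_{j\in J'}$, and in particular $g(c_l)$. ∎

### C. The exact minimal width

**Definition 3.** *A finite fold of the model is a sub-$\sigma$-algebra $\mathcal B$ such that $L^2(\mathcal B)$ is stable under $\mathcal S$ and has finite non-zero codimension in $\mathcal H$.*

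For example, if exchanging two atoms of equal mass preserves $W$, then merging them is a finite fold.

**Remark 1.** There is no finite fold when $P$ is atomless. Indeed, let $0\neq v\perp L^2(\mathcal B)$ and $B=\{\mathbf E[v^2\mid\mathcal B]>0\}$. If $B$ contains infinitely many disjoint non-null sets $B_n\in\mathcal B$, the functions $1_{B_n}v$ are linearly independent and orthogonal to $L^2(\mathcal B)$. Otherwise, $B$ contains an atom of $\mathcal B$, and all centred functions supported on it are orthogonal to $L^2(\mathcal B)$. In both cases the codimension is infinite.

**Theorem 2.** *Assume that $\mathcal S$ is full-rank with simple eigenvalues and that $\rho$ is admissible.*

1. *If $\dim\mathcal H=\infty$ and there is no finite fold, every $\mathcal T\in\mathcal C(\mathcal H,\mathcal H)$ is 1-realisable on every compact $\mathcal K\subset\mathcal O^+$. This holds in particular when $P$ is atomless.*
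2. *In all other cases, if $\rho$ is monotone, the smallest width with this property is two.*

*Proof of 1.* We use the encoder-decoder reduction of [8], [22]. For large $N$, the operator $\mathcal T$ is uniformly close on $\mathcal K$ to $\Pi_N\mathcal T\Pi_N$. By the Stone-Weierstrass theorem, it is then enough to realise
$$f\mapsto\sum_{k\le N}F_k(c_1,\dots,c_N)\,\varphi_k,\tag{7}$$
where each $F_k$ is a linear combination of functions $\exp(\sum_{j\le N}a_jc_j)$.

*Helpers.* Let $I$ be a non-empty finite set of indices with $1\notin I$, and let $\mathcal B=\sigma(\varphi_j:j\notin I)$. Some $k\in I$ satisfies $\mathbf E[\varphi_k\mid\mathcal B]\neq0$. Otherwise $L^2(\mathcal B)$ would be the closed span of $(\varphi_j)_{j\notin I}$, and $\mathcal B$ would be a finite fold. By martingale convergence, $\mathbf E[\varphi_k\mid\varphi_J]\ne0$ for a finite set $J$ that contains $1$ and avoids $I$. We call $J$ a set of *helpers* for $k$.

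Taking $I=\{k\}$ shows that every $k\ge2$ has helpers. Starting from $I=\{2,\dots,N\}$ and removing one index at a time, we also obtain an ordering $k_2,\dots,k_N$ of this set such that $k_r$ has helpers outside $\{k_r,\dots,k_N\}$.

*Instructions.* We have $\int\varphi_1\varphi_j^2\,dP\ne0$ for all $j$, and $\varphi_1\ne0$ a.e. Lemmas 3 and 5 therefore provide two instructions, for any continuous $g$ and $s\in\mathbf R$:

- $c_1\leftarrow g(c_j)$ for $j\ge2$, allowed when $c_j>0$;
- $c_k\leftarrow sc_k+g(c_1)$ for $k\ge2$, allowed when a set of helpers for $k$ holds positive values.

We will use finitely many instructions. We begin by applying $\Pi_{N'}$, where $[N']$ contains all the registers and helpers involved. These are all positive at the start.

*Computation.* First copy $c_1$ to register $N+1$. Passing through register $1$, we can now perform $c_k\leftarrow sc_k+g(c_j)$ for any $j,k\ge2$. We accumulate each $M+\sum a_jc_j$ in register $N+2$, and from there accumulate $M+F_k$ in register $N+2+k$. A large constant $M$ keeps all registers positive between instructions.

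*Output.* For $k=k_N,k_{N-1},\dots,k_2$, in this order, perform $c_1\leftarrow c_{N+2+k}$ and then $c_k\leftarrow c_1-M$. The registers already written may have lost their sign, but they are not needed as helpers. Finally, perform $c_1\leftarrow c_{N+3}-M$ and apply $\Pi_N$. The result is (7).

*Proof of 2.* Width two is enough by Theorem 1 and [8, Theorem 1]. For the lower bound, we perturb networks into injective ones, as in [11].

We may assume that $\rho$ is non-decreasing. Replace it by $\rho+\eta\,\mathrm{id}$, and perturb the weights so that the read-out and all the operators $a+b\,\mathcal S$ are injective. Every 1-realisable map is a uniform limit of such injective networks $\Psi$. Recall also that, by Brouwer's theorem, a continuous map on a Euclidean ball $\{|z|\le r\}$ that stays within distance $r$ of the identity has a zero.

If $\dim\mathcal H<\infty$, let $\mathcal K\subset\mathcal O^+$ be the union of two disjoint closed balls of radius $r$. Let $\mathcal T$ translate each of them to the origin. A map within distance $r$ of $\mathcal T$ has a zero in each ball, so it is not injective.

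Suppose now that $\mathcal B$ is a finite fold. Since the eigenvalues are simple, $L^2(\mathcal B)^\perp$ is spanned by finitely many $\varphi_k$, $k\in I$. Injective operators $a+b\,\mathcal S$, additions of constants and injective pointwise maps all preserve the property of *not* being $\mathcal B$-measurable. Hence $\pi_I\Psi$ never vanishes on $\mathcal O^+$. Fix $f_0\in\mathcal O^+$ and, for small $r$, take
$$\mathcal K=\Big\{f_0+\sum_{k\in I}z_k\varphi_k:\ |z|\le r\Big\},\qquad\mathcal T(f)=f-f_0.$$
If $\Psi$ were within distance $r$ of $\mathcal T$, then $\pi_I\Psi$ would vanish somewhere on $\mathcal K$. ∎

## V. ONE CHANNEL FOR ANALYTIC MODELS

We call a model *analytic* if $\mathcal X$ is a compact connected real-analytic submanifold of $\mathbf R^d$, of positive dimension and without boundary, $P$ has a positive analytic density, and $W$ is analytic. The Gaussian kernel on any such space is a full-rank example.

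These models may have symmetries, and then even unrestricted cGNNs are not universal. The question becomes whether one channel can do whatever they do.

### A. Amplitude modulation

We store a non-negative function in a high spectral band by multiplying it by a fast carrier, and recover it by taking an absolute value. The carrier must respect the symmetries of the model, so we build it from the input itself.

**Lemma 6.** *In a full-rank analytic model, let $\mathcal K\subset V_N$ be compact and contain no constant function. Let $g\in\mathcal C(\mathcal K,\mathcal H)$ be bounded and non-negative. For all $M$ and $\eta>0$, there are a Lipschitz function $\chi:\mathbf R\to[-1,1]$ and a finite set $B$ of indices larger than $M$ such that*
$$\sup_{f\in\mathcal K}\Big\|\,\big|\pi_B\big(g(f)\,\chi(f)\big)\big|-g(f)\Big\|\le\eta.$$

*Proof.* Let $f_n\to f$ in $\mathcal K$ and $\omega_n\to\infty$. The elements of $V_N$ are analytic, so $f_n\to f$ in $\mathcal C^2$ and $\nabla f\neq0$ a.e. Integrate by parts against smooth functions supported in $\{\nabla f\ne0\}$, which are dense in $L^1$. This shows that $e^{\mathrm ik\omega_nf_n}\to0$ weak-$*$ in $L^\infty$ for every integer $k\ne0$.

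By trigonometric approximation and compactness, for every continuous $2\pi$-periodic $p$ with mean $\bar p$ and every $q\in\mathcal C(\mathcal K,L^1)$,
$$\sup_{f\in\mathcal K}\Big|\int\big(p(\omega f)-\bar p\big)\,q(f)\,dP\Big|\xrightarrow[\omega\to\infty]{}0.\tag{8}$$

Choose an odd, Lipschitz, $2\pi$-periodic $\chi_0$ with values in $[-1,1]$, such that $(1-|\chi_0|)^2$ has small mean. Set $\chi(t)=\chi_0(\omega t)$ and $y=g(f)\chi(f)$. By (8), for large $\omega$, both $\||y|-g(f)\|$ and $\|\Pi_My\|$ are at most $\eta/3$ on $\mathcal K$. For this $\omega$, compactness gives $M'>M$ with $\|y-\Pi_{M'}y\|\le\eta/3$ on $\mathcal K$. Take $B=[M']\setminus[M]$. ∎

**Proposition 2.** *In a full-rank analytic model with admissible $\rho$, width one suffices on every compact set that contains no constant function.*

*Proof.* Applying $\Pi_N$ with $N$ large, we may assume that $\mathcal K\subset V_N$, still without constants.

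A *program* starts from $x=0$ and executes finitely many instructions. Each is either a filter as in Lemma 3, or a map
$$x\mapsto x+\pi_IH\big(f,(\pi_jx)_{j\in J}\big),$$
with $I,J$ finite and disjoint and $H$ Lipschitz. A program thus has read-only access to $f$, and its output is a Lipschitz function of $f\in\mathcal H$. Let $\mathcal R$ be the closure of these outputs in $\mathcal C(\mathcal K,\mathcal H)$.

*Programs approximate all cGNNs.* The set $\mathcal R$ is stable under (3): apply a filter, add $\Pi_M(cf+e)$, and let $M\to\infty$.

Next, let $y$ be the output of a program and let $\psi$ be a chain. Choose $C$ such that $g=\psi(y)+C\ge0$ on $\mathcal K$. Choose $M$ such that $y\in V_M$ and $\Pi_M\psi(y)$ is close to $\psi(y)$. With $\chi$ and $B$ from Lemma 6, append four instructions:

1. add $\pi_B\big((\psi(\Pi_Mx)+C)\chi(f)\big)$;
2. apply $\pi_B$;
3. add $\Pi_M(|\pi_Bx|-C)$;
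4. apply $\Pi_M$.

In the first, we truncate $\psi$ outside the range of $y$ so that $H$ is Lipschitz. The new output is within $\eta$ of $\Pi_M\psi(y)$. Hence $\mathcal R$ is stable under chains, and Proposition 1 applies.

*One channel runs any program.* Suppose that the program only uses indices in $[M]$, with $M\ge N$. Apply Lemma 6 to $g=f+C\geq0$. By Lemmas 3 and 4, one channel realises
$$f\mapsto z=\pi_B\big((f+C)\chi(f)\big).$$
Now run the program on the indices $[M]$, with its filters extended by the identity on $B$, and with $f$ replaced by $\tilde f=|z|-C$. Since $\tilde f$ is a pointwise function of the components in $B$, every instruction is covered by Lemma 3 or Lemma 4. Finish with $\Pi_M$.

We obtain the output of the program on $\tilde f$. As $\|\tilde f-f\|\le\eta$ and the program is fixed, letting $\eta\to0$ concludes the proof. ∎

### B. The case of ReLU

ReLU erases part of the signal, and a single channel keeps no copy of it. We first apply ReLU only on very small sets, in order to build non-constant biases. We then use these biases as a *dither* [23], which averages ReLU into a leaky ReLU.

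Let $\mathcal U$ be the set of $v\in\mathcal H$ such that $f\mapsto f+v$ is 1-realisable. As in Proposition 1, it is a closed subspace that contains $1$, and it is stable under $\mathcal S$ by (4). In particular $\delta\in\mathcal U$. This holds for every activation.

**Lemma 7.** *Let $\rho$ be ReLU. In a full-rank analytic model with non-constant degree function, $f\mapsto\max(f,f/2)$ is 1-realisable.*

*Proof.* Let $\mathcal U_N$ be the subspace of those $v\in V_N$ such that $x\mapsto x+v$ is 1-realisable on compact subsets of $V_N$. By Lemma 3 and the full-rank assumption,
$$v\in\mathcal U\iff\Pi_Nv\in\mathcal U_N\ \text{ for all }N.\tag{9}$$

*Step 1. If $v\in\mathcal U$ and $v>0$ a.e., then for each $N$ we have $\Pi_N(\eta-v)_+\in\mathcal U_N$ for all small $\eta>0$.*

Otherwise, there are $\eta_n\downarrow0$ such that the distance $a_n$ from $\Pi_N(\eta_n-v)_+$ to $\mathcal U_N$ is positive. Since $a_n\le\eta_n$, the functions $w_n=(\eta_n-v)/a_n\in\mathcal U$ tend to $-\infty$ a.e. The map $x\mapsto\max(x,w_n)=\rho(x-w_n)+w_n$ is 1-realisable, and
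$$\big|\max(x,w_n)-x-(w_n)_+\big|\le|x|\,1_{\{w_n>-|x|\}}.$$
The right-hand side tends to zero in $\mathcal H$, uniformly on compact subsets of $V_N$.

Apply $\Pi_N$ and subtract the component of $\Pi_N(w_n)_+$ along $\mathcal U_N$. We obtain $x+e_n+o(1)$, where $e_n\in V_N$ is a unit vector orthogonal to $\mathcal U_N$. A limit point of $(e_n)$ is then a unit vector that both belongs to $\mathcal U_N$ and is orthogonal to it, which is impossible.

*Step 2. We have $(\delta-s)_+\in\mathcal U$ for all $s\in\mathbf R$.*

This is clear for large $s$. If it fails somewhere, let $s_0$ be the smallest number such that it holds on $[s_0,\infty)$. Then $v=|\delta-s_0|$ belongs to $\mathcal U$, and $v>0$ a.e. because $\delta$ is analytic and non-constant. Moreover,
$$(\eta-v)_+=(\delta-s_0+\eta)_+-2(\delta-s_0)_++(\delta-s_0-\eta)_+.$$
By Step 1, $\Pi_N(\delta-s)_+\in\mathcal U_N$ for $s$ in some interval $(s_0-\eta_N,s_0)$.

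We now remove the dependence on $N$. An analytic function on a compact analytic manifold has finitely many critical values [24]. Some interval $(s_1,s_0)$ thus contains no critical value of $\delta$.

On this interval, $s\mapsto\int u\,(\delta-s)_+\,dP$ is analytic for every $u\in V_N$. Indeed, by the coarea formula, its second derivative is the integral of an analytic function over $\{\delta=s\}$. The analytic flow of $\nabla\delta/|\nabla\delta|^2$ transports this integral to a fixed compact level set.

By analytic continuation, $\Pi_N(\delta-s)_+\in\mathcal U_N$ on all of $(s_1,s_0)$, for every $N$. In view of (9), this contradicts the choice of $s_0$.

*Step 3. Dithering.*

By Step 2, $\mathcal U$ contains all square-integrable functions of $\delta$, whose law is atomless. It therefore contains the indicators of a sequence of independent events $E_n$ of probability $\frac12$. These indicators tend to $\frac12$ weak-$*$. The maps
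$$f\mapsto\Pi_N\max(f,-C1_{E_n})$$
are 1-realisable and 1-Lipschitz. As $C\to\infty$, they tend to $\Pi_N(1_{E_n}f+1_{E_n^c}f_+)$. Letting $n\to\infty$ and then $N\to\infty$ gives $(f+f_+)/2=\max(f,f/2)$. ∎

Combining these results, we obtain the following theorem.

**Theorem 3.** *Consider a full-rank analytic model, and let $\rho$ be ReLU or a monotone admissible activation. Width one suffices on every compact subset of $\mathcal H$ if and only if the degree function is not constant. The "if" part holds for all admissible activations.*

*Proof.* Suppose that $\delta$ is not constant. By Lemma 7, we may assume that $\rho$ is admissible. Let $\Phi$ be an unrestricted cGNN and let $\mathcal K$ be compact. For large $C$, the set $\mathcal K+C\delta$ contains no constant function. The translation by $C\delta$ is 1-realisable, and Proposition 2 realises $f\mapsto\Phi(f-C\delta)$ on $\mathcal K+C\delta$. Their composition is $\Phi$.

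If $\delta$ is constant, each one-channel layer acts on constant signals as a monotone real function. Networks of width one then cannot approximate $f\mapsto|f|$ on the constants in $[-1,1]$. ∎

## VI. CONCLUSION AND DISCUSSION

We have shown that, at unbounded depth and with an admissible activation, channels beyond the second add nothing to the expressivity of cGNNs on a connected kernel, and neither does pooling. In the setting of [8], even the second channel is superfluous as soon as the latent distribution is atomless. This is a feature of the continuous limit: by Theorem 2, one monotone channel is never universal on a finite latent space. For analytic models, the only obstruction comes from constant signals on a regular kernel.

Our results concern expressivity alone. The constructions rely on very large and very small weights, and we give no bound on the depth. It would be useful to quantify the depth, and the graph size, at which a narrow network catches up with a wide one.

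For ReLU, the picture is not complete. Theorem 3 decides when one channel suffices on all compact sets of a full-rank analytic model. Elsewhere, we pay one extra channel to emulate a leaky ReLU, which gives width three in Theorem 1, and width two in the first part of Theorem 2 and in Proposition 2. We do not know whether this extra channel is ever necessary.

## REFERENCES

[1] N. Keriven, A. Bietti, and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," in *NeurIPS*, 2020.

[2] L. Ruiz, L. Chamon, and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," in *NeurIPS*, 2020.

[3] N. Keriven, A. Bietti, and S. Vaiter, "On the universality of graph neural networks on large random graphs," in *NeurIPS*, 2021.

[4] N. Keriven and S. Vaiter, "What functions can graph neural networks compute on random graphs? The role of positional encoding," in *NeurIPS*, 2023.

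[5] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris, "Fine-grained expressivity of graph neural networks," in *NeurIPS*, 2023.

[6] L. Rauchwerger, S. Jegelka, and R. Levie, "Generalization, expressivity, and universality of graph neural networks on attributed graphs," arXiv:2411.05464, 2024.

[7] O. Amran, T. Gilat, and R. Levie, "A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation," arXiv:2602.08785, 2026.

[8] M. Cordonnier, N. Keriven, N. Tremblay, and S. Vaiter, "Seeking universal approximation for continuous limits of graph neural networks on large random graphs," in *Asilomar Conference on Signals, Systems, and Computers*, 2024, hal-04831761.

[9] H. H. Schaefer, *Banach Lattices and Positive Operators*. Springer, 1974.

[10] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

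[11] J. Johnson, "Deep, skinny neural networks are not universal approximators," in *ICLR*, 2019.

[12] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *COLT*, 2020.

[13] A. Yu, C. Becquey, D. Halikias, M. E. Mallory, and A. Townsend, "Arbitrary-depth universal approximation theorems for operator neural networks," arXiv:2109.11354, 2021.

[14] S. Lanthaler, Z. Li, and A. M. Stuart, "Nonlocality and nonlinearity implies universality in operator learning," arXiv:2304.13221, 2023.

[15] T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *NeurIPS*, 2023.

[16] C. Bravo, A. Kozachinskiy, and C. Rojas, "On dimensionality of feature vectors in MPNNs," in *ICML*, 2024.

[17] T. Lin, Z. Shen, and Q. Li, "On the universal approximation property of deep fully convolutional neural networks," arXiv:2211.14047, 2022.

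[18] Y. Duan, L. Li, G. Ji, and Y. Cai, "Vanilla feedforward neural networks as a discretization of dynamical systems," arXiv:2209.10909, 2022.

[19] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, pp. 54–58, 1992.

[20] L. Dinh, D. Krueger, and Y. Bengio, "NICE: Non-linear independent components estimation," arXiv:1410.8516, 2014.

[21] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[22] N. Kovachki *et al.*, "Neural operator: Learning maps between function spaces with applications to PDEs," *J. Mach. Learn. Res.*, 2023.

[23] G. Zames and N. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 660–667, 1976.

[24] J. Souček and V. Souček, "Morse-Sard theorem for real-analytic functions," *Comment. Math. Univ. Carolinae*, vol. 13, pp. 45–51, 1972.
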